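# A COIN-TOSSING PROOF OF THE OPTIMAL RATES FOR ESTIMATING MIXING DENSITIES AND DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

Zhang (1990) proved that, under first-order smoothness conditions on the mixing distribution, kernel estimators of a mixing density and of the mixing probability of an interval attain the optimal rate $(\log n)^{-1/2}$ for the normal location family and $(\log n)^{-1}$ for the Cauchy family. We give a simpler proof, which yields the rate $(\log n)^{-1/\alpha}$ for every symmetric stable family of index $0<\alpha\le2$. For the lower bound, the noise is cut into $O(\log n)$ independent pieces and a coin toss is hidden in each. The argument needs no likelihood ratios, contour integrals or tail estimates.

*Key words and phrases.* Mixing distribution, deconvolution, minimax rate, stable law, total variation.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent copies of $X=\theta+Z$, where $Z$ has a known density $f_0$ and $\theta$ is independent of $Z$ with unknown distribution $G$. We consider the three problems for which Zhang (1990) determined optimal rates. Fix $a<b$ and $0<\delta,M<\infty$. Write $g=G'$, $\underline G(x)=[G(x+)+G(x-)]/2$, $h^*(t)=\int e^{itx}h(x)\,dx$, and $\|\cdot\|$ for the $L^2$ norm. The classes, and the errors of an estimator $\tilde\lambda$, are as follows.

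1. $\mathscr G_1$ consists of those $G$ with a density satisfying $\|tg^*(t)\|\le M$. The error is $\ell_1=\|\tilde\lambda-g\|$.
2. $\mathscr G_2$ consists of those $G$ differentiable on $[a-\delta,a+\delta]$ with $|g(a+y)-g(a)|\le M|y|$ for $|y|\le\delta$. The error is $\ell_2=|\tilde\lambda-g(a)|$.
3. $\mathscr G_3$ consists of those $G$ with $|[G(x+y)+G(x-y)]/2-\underline G(x)|\le My$ for $0<y<\delta$ and $x=a,b$. The error is $\ell_3=|\tilde\lambda-\underline G(b)+\underline G(a)|$.

Zhang's main result is the normal and Cauchy case of the following theorem; see Table 1.

**THEOREM 1.** *Let $f_0^*(t)=\exp(-\beta|t|^\alpha)$, where $0<\alpha\le2$ and $\beta>0$. Put $r_n=(\log n)^{-1/\alpha}$ and fix $0<\gamma<1/(2\beta)$. There are constants $C<\infty$ and $\epsilon>0$ such that, for $q=1,2,3$ and all $n\ge2$:*

(i) *The kernel estimators of Sections 2 and 3 with $c=(\gamma\log n)^{1/\alpha}$ satisfy*
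$$\sup_{G\in\mathscr G_q}E_G\,\ell_q^2\le Cr_n^2.$$

(ii) *Every estimator satisfies*
$$\sup_{G\in\mathscr G_q}P_G\{\ell_q\ge\epsilon r_n\}\ge\tfrac12(1-1/n).$$

TABLE 1. *Optimal rates in all three problems*

| Family | $f_0^*(t)$ | Range of $\gamma$ | Rate |
|---|---|---|---|
| Normal | $e^{-t^2/2}$ | $(0,1)$ | $(\log n)^{-1/2}$ |
| Cauchy | $e^{-\lvert t\rvert}$ | $(0,1/2)$ | $(\log n)^{-1}$ |
| Symmetric stable | $e^{-\beta\lvert t\rvert^\alpha}$ | $(0,1/(2\beta))$ | $(\log n)^{-1/\alpha}$ |

Sections 2 and 3 prove (i) by the usual bias and variance calculation. The simplification lies in (ii), which is proved in Section 4. Its idea can be seen in an example.

**EXAMPLE 1 (Normal).** Write $Z=Z_1+\dots+Z_m$ with iid $N(0,1/m)$ summands. Let $\theta=(\xi_1+\dots+\xi_m)/\sqrt m$, where the $\xi_j$ are fair $0$–$1$ coins. Suppose we are shown every piece $\xi_j/\sqrt m+Z_j$ of $X$. The two possible laws of a piece are at total variation distance $P\{|Z|\le1/2\}<1/2$. The two laws of $X$ given the parity of $\sum\xi_j$ are therefore at distance at most $2^{-m}$. If $m\ge2\log_2n$, then $n$ observations cannot tell whether $\theta$ lives on the even or the odd multiples of $m^{-1/2}$. For Cauchy noise the pieces have scale $1/m$, and nothing else changes.

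Kernel deconvolution goes back to Carroll and Hall (1988), Stefanski and Carroll (1990) and Zhang (1990). Zhang's lower bound multiplies a mixing density by a rapid oscillation and controls the log-likelihood ratio. This requires a pointwise bound on an oscillatory integral relative to the mixture density, obtained by Gaussian conjugacy in one case and by residues in the other. The method that has since become standard, and that also gives the rates for stable noise, is due to Fan (1991); see Meister (2009), Butucea and Tsybakov (2008) and Dedecker and Michel (2013). It adds a high-frequency perturbation to a heavy-tailed density and estimates a $\chi^2$ divergence. One must bound the denominator from below, and control the numerator by Plancherel's identity together with tail estimates or derivatives of $f_0^*$. Here all these analytic steps are replaced by the inequality $\|h_1*h_2\|_1\le\|h_1\|_1\|h_2\|_1$.

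The ingredients have precedents. The two-point reduction is Le Cam's (1973). Multiplying distances under parity is the information-theoretic XOR lemma; see Maurer, Pietrzak and Renner (2007). Sharing $m$ differences or derivatives among $m$ factors is a familiar device for analytic semigroups [Pazy (1983)] and in compound Poisson approximation [Čekanavičius (2016)]. The closest constructions are the nearly equal normal mixtures of Moitra and Valiant (2010), analyzed by Fourier transforms, and of Wu and Yang (2020), analyzed by moment matching. We do not know of an earlier derivation of deconvolution rates by splitting the noise.

The Appendix is not needed for Theorem 1. It gives short proofs, by standard methods, of Zhang's two-point bounds for general families and of his rate bounds for double exponential noise. We do not revisit his consistency and limit distribution results, or his Theorems 3 and 4.

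## 2. Kernel estimators of the mixing density

In this section and the next, $f_0$ is any density for which $f_0^*$ has no zeros. Let $k$ be a continuous even probability density with finite variance such that $k^*$ vanishes outside $[-1,1]$. One choice is $k(x)=(96/\pi)x^{-4}\sin^4(x/4)$. Put
$$C_1=\int|x|k(x)\,dx,\qquad C_2=\|k^*\|^2\le2,$$
$$\omega_0(x)=\int_x^\infty yk(y)\,dy,\qquad \omega_1(x)=\sup_{y\ge x}y^2k(y),\qquad \omega=\omega_0+\omega_1.$$
The function $\omega$ is bounded on $[0,\infty)$, since $y^2k(y)$ has a bounded Fourier transform with compact support.

For $c>0$ let $k_c(x)=ck(cx)$ and $B=\max_{|t|\le c}1/|f_0^*(t)|$. Zhang's estimator is
$$\hat g(\theta)=\Big[\frac1n\sum_{j=1}^nK(\theta-X_j)\Big]^+,\qquad K(x)=\frac1{2\pi}\int e^{-itx}\frac{k^*(t/c)}{f_0^*(t)}\,dt.$$
The function $K$ is real and bounded, and $K*f_0=k_c$. Hence, using Plancherel's identity for the second relation,
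$$EK(\theta-X)=(k_c*G)(\theta)\quad\text{for each fixed }\theta,\qquad \|K\|^2\le\frac{C_2cB^2}{2\pi}.\tag{1}$$
The density of $X$ is at most $\|f_0\|_\infty$, so for every $H\in L^2$,
$$EH^2(X)\le\|f_0\|_\infty\|H\|^2.\tag{2}$$

**THEOREM 2.** (i) *For $G\in\mathscr G_1$,*
$$E\|\hat g-g\|^2\le\frac1{2\pi}\Big[\frac{C_2cB^2}{n}+\frac{C_1^2M^2}{c^2}\Big].$$

(ii) *If $f_0$ is bounded, then for $G\in\mathscr G_2$,*
$$E|\hat g(a)-g(a)|^2\le\frac{\|f_0\|_\infty C_2cB^2}{2\pi n}+\frac{[C_1M+(\delta^{-2}+M)\,\omega(c\delta)]^2}{c^2}.$$

**PROOF.** Taking the positive part does not increase the error, so we may omit it. By (1) and (2), the first terms bound the integrated and the pointwise variance. The bias bound in (i) follows from Plancherel's identity and $|1-k^*(t/c)|\le C_1|t|/c$.

In (ii), $G$ has a bounded derivative on $[a-\delta,a+\delta]$ and so is absolutely continuous there. The bias is
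$$\int_{|y|\le\delta}k_c(y)[g(a-y)-g(a)]\,dy+\int_{|\theta-a|>\delta}k_c(a-\theta)\,dG(\theta)-g(a)\int_{|y|>\delta}k_c(y)\,dy.$$
In absolute value these terms are at most $C_1M/c$, $\omega_1(c\delta)/(c\delta^2)$ and $2g(a)\omega_0(c\delta)/(c\delta)$. Finally, $1\ge\int_{a-\delta}^{a+\delta}g\ge2\delta g(a)-M\delta^2$ gives $2g(a)/\delta\le\delta^{-2}+M$. □

## 3. Kernel estimators of the mixing distribution

Let $I(x)=\int_a^bK(\theta-x)\,d\theta$, and let $\hat G(a,b)$ be the point of $[0,1]$ nearest to $n^{-1}\sum_jI(X_j)$. Put
$$B_1=\max_{|t|\le c}\frac{\min(b-a,\,2/|t|)}{|f_0^*(t)|}\le(b-a)B.$$

**THEOREM 3.** *If $f_0$ is bounded, then for $G\in\mathscr G_3$,*
$$E|\hat G(a,b)-\underline G(b)+\underline G(a)|^2\le\frac{\|f_0\|_\infty C_2cB_1^2}{2\pi n}+\frac{4[C_1M+\omega_0(c\delta)/\delta]^2}{c^2}.$$

**PROOF.** We may omit the truncation. The Fourier transform of the indicator of $[a,b]$ has modulus at most $\min(b-a,2/|t|)$. Thus $\|I\|^2\le C_2cB_1^2/(2\pi)$, and (2) bounds the variance.

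By (1), $EI(X)=\int[G(b-y)-G(a-y)]k_c(y)\,dy$. As $k$ is even, the bias is the difference of the values at $x=b$ and $x=a$ of
$$\int\Big\{\frac{G(x+y)+G(x-y)}2-\underline G(x)\Big\}k_c(y)\,dy.$$
The expression in braces has modulus at most $M|y|$ for $0<|y|<\delta$, and at most $1/2$ everywhere. Each value therefore has modulus at most $C_1M/c+\omega_0(c\delta)/(c\delta)$. □

**PROOF OF THEOREM 1(i).** Here $f_0$ is bounded and $B^2=n^{2\beta\gamma}$ with $2\beta\gamma<1$. In Theorems 2 and 3 the variance terms are $O(cn^{2\beta\gamma-1})$ and the bias terms are $O(c^{-2})$. Both are $O(r_n^2)$. □

**REMARK.** Since $\|f_0\|_\infty\le(2\pi)^{-1}\int|f_0^*|$, these bounds contain Zhang's (11), (14) and Theorem 5(ii), with his constants, under his conditions on $c$. His Cauchy example allows $\gamma<1$, but his condition (9) holds only for $\gamma<1/2$.

## 4. Lower bounds

Define
$$D_sh(x)=\tfrac12[h(x)-h(x-s)].$$
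This operator does not increase the $L^1$ norm, and $D_s(h_1*h_2)=(D_sh_1)*h_2$. The first lemma is the exact form of Example 1. It is the only place in this section where anything is assumed about the noise.

**LEMMA 1.** *For $f_0$ as in Theorem 1, there is $\tau\in(0,1]$ such that, for every integer $m\ge1$,*
$$\|D_s^mf_0\|_1\le2^{-m}\qquad\text{whenever }0<s\le\tau m^{-1/\alpha}.$$

**PROOF.** Translation is continuous in $L^1$, so we can choose $\tau$ with $\|D_yf_0\|_1\le1/2$ for $0<y\le\tau$. Let $\sigma=m^{-1/\alpha}$. By stability, $f_0$ is the convolution of $m$ copies of $f_\sigma(x)=f_0(x/\sigma)/\sigma$. Applying one difference to each factor gives
$$\|D_s^mf_0\|_1=\|(D_sf_\sigma)*\dots*(D_sf_\sigma)\|_1\le\|D_sf_\sigma\|_1^m=\|D_{s/\sigma}f_0\|_1^m\le2^{-m}.\qquad\square$$

**EXAMPLE 2 (Normal and Cauchy).** In both cases $\|D_yf_0\|_1=P\{|Z|\le y/2\}\le yf_0(0)<y/2$, so $\tau=1$ will do.

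If two mixing densities differ by $u$, the quantities to be estimated in the three problems are separated by
$$N_1(u)=\|u\|,\qquad N_2(u)=|u(a)|,\qquad N_3(u)=\Big|\int_a^bu\Big|.$$
Put $\eta=\min(1,M/6)$. Fix a normal density $g_0$ whose variance is so large that $\|g_0\|_\infty$, $\|g_0'\|_\infty$ and $\|g_0'\|$ are at most $\eta$. We write $u^+$ and $u^-$ for the positive and negative parts of $u$.

**LEMMA 2.** *Let $f_0$ be any density, and let $u=D_s^m\psi$ with $m\ge1$ and $\|\psi\|_1\le2$. Then*
$$g_\pm=u^\pm+(1-\|u\|_1/2)\,g_0$$
*are probability densities. If their distributions $G_\pm$ lie in $\mathscr G_q$, with $g_\pm$ continuous when $q=2$, then every estimator satisfies*
$$\max_\pm P_{G_\pm}\{\ell_q\ge N_q(u)/2\}\ge\tfrac12\big(1-n\|D_s^mf_0\|_1\big).$$

**PROOF.** We have $\int u=0$, so $\int u^+=\int u^-=\|u\|_1/2\le1$. Hence $g_\pm$ are densities, and $g_+-g_-=u$. The two laws of $X$ are at total variation distance
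$$\tfrac12\|f_0*u\|_1=\tfrac12\|(D_s^mf_0)*\psi\|_1\le\|D_s^mf_0\|_1.$$
Changing one observation at a time shows that the two laws of the sample are at distance at most $n\|D_s^mf_0\|_1$.

Let $R$ be the event that the error for $G_+$ is at least $N_q(u)/2$. On $R^c$ the error for $G_-$ is at least $N_q(u)/2$, by the triangle inequality. The claim follows from $P_{G_+}(R)+P_{G_-}(R^c)\ge1-n\|D_s^mf_0\|_1$. □

### 4.1. Mixing densities

Let $m\ge2$ be even and $0<s\le m^{-1/2}$. Take a tent of width $s$ and its $m$th difference:
$$T(\theta)=\big(s/2-|\theta-a+ms/2|\big)^+,\qquad h=D_s^mT=\sum_{j=0}^m(-1)^jp_j\,T(\cdot-js),$$
where $p_j=\binom mj2^{-m}$. Thus $h$ is a row of adjacent, nonoverlapping tents of alternating sign. The tallest is centered at $a$ and has weight
$$p=p_{m/2}\ge(2m)^{-1/2}\ge s/2.$$
The first inequality is an equality for $m=2$, and follows by induction from $(m+1)/(m+2)\ge\sqrt{m/(m+2)}$. Since $\|T\|^2=s^3/12$ and $\|T'\|^2=s$, we can read off
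$$|h(a)|=\frac{ps}2,\qquad \|h'\|_\infty=p,\qquad \|h'\|\ge p\sqrt s,\qquad \|h\|=\frac{s\|h'\|}{\sqrt{12}}.\tag{3}$$
Also $\|T\|_1=s^2/4$ and $\|T'\|_1=s$.

**THEOREM 4.** *Let $f_0$ be any density, $m\ge2$ an even integer and $0<s\le m^{-1/2}$. For $q=1,2$, every estimator satisfies*
$$\sup_{G\in\mathscr G_q}P_G\{\ell_q\ge\eta s/8\}\ge\tfrac12\big(1-n\|D_s^mf_0\|_1\big).\tag{4}$$

**PROOF.** We apply Lemma 2 and use (3).

For $q=1$, take $\psi=\eta T/\|h'\|$, so that $\|\psi\|_1\le s^{3/2}/(4p)\le2$. Then $\|u'\|=\eta$. Since $|(u^\pm)'|\le|u'|$ almost everywhere,
$$\|tg_\pm^*(t)\|=\sqrt{2\pi}\,\|g_\pm'\|\le2\sqrt{2\pi}\,\eta\le M.$$
The separation is $N_1(u)=\eta s/\sqrt{12}\ge\eta s/4$.

For $q=2$, take $\psi=\eta T/p$, so that $\|\psi\|_1\le s^2/(4p)\le2$. Then $g_\pm$ have Lipschitz constant at most $2\eta\le M$, and $N_2(u)=\eta s/2$. □

### 4.2. Mixing distributions

**THEOREM 5.** *Let $f_0$, $m$ and $s$ be as in Theorem 4, and suppose that $(b-a)/s-1/2$ is an integer. Then (4) holds for $q=3$, even with the supremum restricted to continuous $G$.*

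**PROOF.** Take $\psi=\eta T'/p$ in Lemma 2, so that $\|\psi\|_1\le s/p\le2$ and $u=\eta h'/p$. Then $0\le g_\pm\le2\eta\le M$, so $G_\pm$ are continuous members of $\mathscr G_3$. The function $h$ vanishes on $a+s(\mathbb Z+1/2)$, and in particular at $b$. Therefore $N_3(u)=\eta|h(a)|/p=\eta s/2$. □

**PROOF OF THEOREM 1(ii).** Let $m=2\lceil\log_2n\rceil$. Let $s$ be the largest number in $(0,\tau m^{-1/\alpha}]$ for which $(b-a)/s-1/2$ is an integer. Then $s\le m^{-1/2}$, because $\alpha\le2$, and
$$1/s\le m^{1/\alpha}/\tau+1/(b-a)=O(1/r_n).$$
Lemma 1 gives $n\|D_s^mf_0\|_1\le1/n$. Now apply Theorems 4 and 5. □

## APPENDIX

For polynomial rates, adding total variation distances over the observations is too crude. We use instead a standard inequality [compare Tsybakov (2009), Chapter 2].

Let $f_2\ll f_1$ be densities with $\chi^2=\int(f_2-f_1)^2/f_1\le\kappa/n$, and let $P_1,P_2$ be the laws of the corresponding samples. The likelihood ratio has second moment $(1+\chi^2)^n\le e^\kappa$ under $P_1$. For an event $R$, put $z=\max\{P_1(R),P_2(R^c)\}$. The Cauchy–Schwarz inequality gives $1-2z\le P_2(R)^2\le e^\kappa z$, that is,
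$$\max\{P_1(R),P_2(R^c)\}\ge(2+e^\kappa)^{-1}.\tag{5}$$
With $R$ chosen as in Lemma 2, every estimator then errs by at least half the separation with probability at least $(2+e^\kappa)^{-1}$, under $P_1$ or under $P_2$.

**General families.** Let $f(x|\theta)$ be any family of densities, with mixtures $f(x;G)$, and let $G_0$ now be any distribution with a density $g_0$. Zhang's condition at a frequency $d\ge1$ is
$$\Big|\int e^{id\theta}f(x|\theta)g_0(\theta)\,d\theta\Big|\le\rho\,U(x)f(x;G_0).\tag{6}$$
Let $v(\theta)$ be $\cos(d\theta-\phi)$ minus its mean under $G_0$, where $\phi$ is real. For any $G$, any $0<w<1$ and any $0<A\le1$, define probability distributions by
$$G_1=(1-w)G+wG_0,\qquad dG_2=dG_1+(wA/4)\,v\,dG_0.$$

**THEOREM 6.** *Suppose that (6) holds, $A\rho\le n^{-1/2}$, and $\kappa=wE_{G_0}U^2(X)/16<\infty$. Then (5) holds for $f_j=f(\cdot;G_j)$. Moreover, $\|vg_0\|$ is bounded away from zero uniformly in $d\ge1$ and $\phi$.*

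**PROOF.** We have $f_1\ge wf(\cdot;G_0)$ and
$$f_2(x)-f_1(x)=(wA/4)\,f(x;G_0)\,E_{G_0}[v(\theta)\mid X=x].$$
Hence, by (6),
$$\chi^2\le\frac{wA^2}{16}\operatorname{Var}_{G_0}\!\big(E_{G_0}[\cos(d\theta-\phi)\mid X]\big)\le\frac{wA^2\rho^2}{16}E_{G_0}U^2(X)\le\frac\kappa n.$$

For the last assertion, choose $L,\nu>0$ so that $S=\{|\theta|\le L:g_0(\theta)\ge\nu\}$ has measure $|S|>0$. On $[0,\pi]$ we have $|\cos x-\cos y|\ge2(x-y)^2/\pi^2$. So the set $\{|v|\le\zeta\}$ has length at most $\pi\sqrt\zeta/d$ in each interval of monotonicity of $v$. At most $2Ld/\pi+2$ such intervals cover $[-L,L]$. Choosing $\zeta>0$ with $(2L+2\pi)\sqrt\zeta\le|S|/2$ gives $\|vg_0\|^2\ge\zeta^2\nu^2|S|/2$. □

Taking $A=1/d$ gives both conclusions, (39) and (40), of Zhang's Theorem 6. Taking $A=1$ gives his Theorem 7. His constant $M$ in those theorems is at least $\kappa$, because $wE_{G_0}U^2\le E_{G_1}U^2$, so (5) is at least as strong as his probability bound.

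**EXAMPLE 3 (Double exponential).** Let $f_0(x)=e^{-|x|}/2$. Then $B=1+c^2$ and $B_1=O(c)$ as $c\to\infty$. Theorem 2 with $c=n^{1/7}$ gives the rate $n^{-1/7}$, and Theorem 3 with $c=n^{1/5}$ gives $n^{-1/5}$.

For lower bounds we use the usual single bump [compare Fan (1991)]. Fix a smooth $\Psi$ supported in $[-1,1]$ with $\int\Psi=0$ and $\Psi'(0)\Psi''(0)\ne0$. For $q=1,2,3$, let $e_q=5/2,\,3,\,2$, respectively, and put
$$s=n^{-1/(2e_q+1)},\qquad \psi(\theta)=\eta_1s^{e_q}\Psi((\theta-a)/s),\qquad u=\psi-\psi''.$$
Then $\int u=0$ and $f_0*u=\psi$. Uniformly in $n$, we have $\|u\|_\infty=O(\eta_1)$ in all cases, $\|u'\|=O(\eta_1)$ for $q=1$, and $\|u'\|_\infty=O(\eta_1)$ for $q=2$. Let $g_0$ be the normal density of Section 4. For a small fixed $\eta_1>0$, both $g_0$ and $g_0+u$ are then densities of members of $\mathscr G_q$.

Since $f_0*g_0$ is bounded below on $[a-1,a+1]$, we have $\chi^2=O(\|\psi\|^2)=O(1/n)$. For large $n$ the term $\psi''$ dominates in $N_q(u)$, which is of exact order $s$. Thus (5) yields the lower bounds $n^{-1/6}$, $n^{-1/7}$ and $n^{-1/5}$. These imply Zhang's bounds $n^{-1/6}$, $n^{-1/6}$ and $n^{-1/4}$.
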